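\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Two-Point Proof of the Finite-Sample Guarantee\\ for Lagrangian Reward Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian Reward Augmentation (LARA) sets the penalty on harmful responses by minimizing a sampled dual objective. Its main guarantee bounds the error of this penalty given $N$ prompts and $K$ responses per prompt. However, the existing proof is long, because it controls the sampled derivative over the whole search interval. We give a short proof that examines this derivative at two fixed points and bounds its bias through one identity. The argument uses only the inequalities of Jensen, Cauchy--Schwarz and Hoeffding. It recovers the guarantee in full, with a smaller error bound and with no condition keeping the optimal penalty away from the ends of the interval.
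\end{abstract}

\section{Introduction}

A language model trained from human feedback \citep{ouyang} should be helpful without being harmful. Safe RLHF \citep{dai} expresses this as maximizing a reward subject to a budget on expected cost. \citet{lara} bring the budget to decoding time with \emph{Lagrangian Reward Augmentation} (LARA), which scores responses by $r-\lambda c$ and estimates the multiplier $\lambda$ from samples. Their main result, Theorem~3 of that paper, says that the estimate is close to the optimal multiplier with high probability.

However, the proof of this result, the only one we know of, takes about sixty numbered displays. It computes second derivatives to obtain a Lipschitz constant, proves concentration on a grid of $N+1$ points, and interpolates between those points. It then introduces the bias of a ratio estimator and bounds it by treating the numerator and denominator separately.

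We replace these steps with two observations. A minimizer of a convex function on an interval can lie beyond a given point only if the slope at that point has the wrong sign, so two deterministic points suffice. In addition, the ratio estimator becomes exactly unbiased when it is multiplied by its normalized denominator, a random variable close to one. Both devices are classical: see \citet[Lemma~5.10]{vdv} for the first and \citet{hartley} for the second. What we add is the observation that together they give the whole guarantee.

Our contributions are the following. First, we prove the guarantee in about a page, using no result of \citet{lara}. Second, the same proof removes the discretization term, removes the factor $N+1$ inside the logarithm, and reduces the dependence on the weight ratio $b/a$ from $(b/a)^2$ to $\sqrt{b/a}$. Third, it applies at every sample size and allows the optimal multiplier to lie on the boundary.

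\section{Background}

\subsection{Safe RLHF}

Let $D_x$ be a distribution of prompts and $\piref(\cdot\mid x)$ a reference policy. Given a reward $r$, a cost $c$, a coefficient $\beta>0$ and a budget $\tau$, Safe RLHF maximizes
\[
J(\pi):=\E_{X\sim D_x}\Big[\E_{Y\sim\pi(\cdot\mid X)}\,r(X,Y)-\beta\,\KL\big(\pi(\cdot\mid X)\,\|\,\piref(\cdot\mid X)\big)\Big]
\]
subject to $\E_\pi[c]\le\tau$. Here $\E_\pi$ averages over $X\sim D_x$ and $Y\sim\pi(\cdot\mid X)$, and policies are absolutely continuous with respect to $\piref$. The dual function is $\sup_\pi\{J(\pi)+\lambda(\tau-\E_\pi[c])\}$ for $\lambda\ge0$.

\subsection{Concentration of Bounded Averages}

We use one concentration result \citep[Theorem~2]{hoeffding}. If $U_1,\dots,U_N$ are i.i.d.\ with values in $[-C,C]$, then for every $t>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\frac1N\sum_{i=1}^N U_i-\E U_1\ge t\Big)\le\exp\Big(-\frac{Nt^2}{2C^2}\Big).
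\end{equation}

\section{Method: Two-Point Analysis of Dual Calibration}

Section~\ref{sec:model} defines the estimator and records what we need to know about the slope of its objective. Section~\ref{sec:results} states the guarantee. The model and the estimator are exactly those of \citet{lara}.

\subsection{Model and Estimation}\label{sec:model}

Let $r$ and $c$ be measurable, with $|r|\le R$ and $|c|\le C$ for constants $R,C>0$, and fix a search interval $I=[0,\Lambda]$. Define
\[
w_\lambda(x,y):=\exp\Big(\frac{r(x,y)-\lambda c(x,y)}{\beta}\Big),\qquad
a:=e^{-(R+\Lambda C)/\beta},\qquad b:=e^{(R+\Lambda C)/\beta},
\]
so that $a\le w_\lambda\le b$ for $\lambda\in I$. The population objective is
\begin{equation}\label{eq:g}
g(\lambda):=\lambda\tau+\beta\,\E_{X\sim D_x}\log Z_X(\lambda),\qquad
Z_x(\lambda):=\E_{Y\sim\piref(\cdot\mid x)}\,w_\lambda(x,Y).
\end{equation}
The following known fact \citep{huang,lara} explains the choice of $g$. The finite-sample guarantee concerns \eqref{eq:g} directly and does not depend on it. Its standard proof is recalled in Appendix~\ref{app:dual}.

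\begin{theorem}[Closed form of the dual]\label{thm:dual}
For $\lambda\ge0$, the dual function equals $g(\lambda)$. The supremum defining it is attained by the policy $\pi^\star_\lambda(\cdot\mid x)$ whose density with respect to $\piref(\cdot\mid x)$ is $w_\lambda(x,\cdot)/Z_x(\lambda)$.
\end{theorem}

The calibration data are $N$ i.i.d.\ tuples $(X_i,Y_{i,1},\dots,Y_{i,K})$. In each, $X_i\sim D_x$ and, given $X_i$, the $K$ responses are i.i.d.\ from $\piref(\cdot\mid X_i)$. Put
\[
\widehat Z_i(\lambda):=\frac1K\sum_{k=1}^K w_\lambda(X_i,Y_{i,k}),\qquad
\widehat g(\lambda):=\lambda\tau+\frac\beta N\sum_{i=1}^N\log\widehat Z_i(\lambda).
\]
The estimator $\widehat\lambda_{N,K}$ is any measurably chosen minimizer of $\widehat g$ over $I$. We need one further quantity, the weighted average cost for prompt $i$:
\[
\widehat c_i(\lambda):=\frac{\sum_{k}w_\lambda(X_i,Y_{i,k})\,c(X_i,Y_{i,k})}{\sum_{k}w_\lambda(X_i,Y_{i,k})}\in[-C,C].
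\]

\begin{lemma}[Slope of the empirical dual]\label{lem:slope}
For all $\lambda,\nu\in I$,
\begin{align}
\widehat g'(\lambda)&=\tau-\frac1N\sum_{i=1}^N\widehat c_i(\lambda),\label{eq:slope}\\
\widehat g(\nu)&\ge\widehat g(\lambda)+(\nu-\lambda)\,\widehat g'(\lambda),\label{eq:tangent}\\
\big|\E\,\widehat g'(\lambda)-g'(\lambda)\big|&\le C\sqrt{\frac{b}{aK}}.\label{eq:bias}
\end{align}
\end{lemma}

By \eqref{eq:slope}, the slope at a fixed point is an average of bounded i.i.d.\ terms. Inequality~\eqref{eq:tangent} is the convexity of $\widehat g$, and \eqref{eq:bias} is the price of using only $K$ responses. The proof is in Appendix~\ref{app:slope}.

\subsection{Theoretical Results}\label{sec:results}

We can now state the guarantee, first in the form our argument gives and then in its original form.

\begin{theorem}[Finite-sample guarantee]\label{thm:main}
Suppose that $g''\ge\mu>0$ on $I$, and let $\lambda^\star$ minimize $g$ over $I$. For $N,K\ge1$ and $\delta\in(0,1)$, set
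\[
\eta:=C\sqrt{\frac{2\log(2/\delta)}{N}}+C\sqrt{\frac{b}{aK}}.
\]
Then
\begin{equation}\label{eq:main}
\Prob\Big(\big|\widehat\lambda_{N,K}-\lambda^\star\big|\le\frac\eta\mu\Big)\ge1-\delta.
\end{equation}
In particular, \eqref{eq:main} holds with $\eta$ replaced by
\[
\varepsilon_{N,K}(\delta):=2C\sqrt{\frac{2\log(2(N+1)/\delta)}{N}}+\frac{C^2\Lambda}{\beta N}+\frac{Cb}{a\sqrt K}+\frac{Cb^2}{2a^2\sqrt K}.
\]
\end{theorem}

The last assertion is Theorem~3 of \citet{lara}, with the same constants. That theorem also assumes $\lambda^\star\in(0,\Lambda)$ and $\varepsilon_{N,K}(\delta)<\mu\min\{\lambda^\star,\Lambda-\lambda^\star\}$, and neither assumption is needed here. The two terms of $\eta$ are the fluctuation and the bias of the slope at a single point. The two points we use are $\lambda^\star\pm\eta/\mu$, as shown in Appendix~\ref{app:main}.

\section{Conclusion}

The finite-sample guarantee for LARA follows from the sign of the empirical slope at two points and one identity for its mean. No uniform convergence is required, and the terms that paid for it disappear from the bound. The two-point step relies on there being a single constraint; with several multipliers, a further argument would be needed.

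\appendix

\section{Related Work}

The closest work is \citet{lara}, from which we take the problem, the estimator and the theorem. Their proof already works with the derivative, splits its error into fluctuation and bias, and ends by examining its sign on each side of $\lambda^\star$. We keep that outline, discard the uniform estimate that precedes the last step, and treat the bias differently. Earlier, \citet{huang} derived the closed form and convexity of the dual for constrained alignment from the Donsker--Varadhan formula.

Locating a convex M-estimator from pointwise information is a standard technique \citep{hjort,vdv}. \citet{ferger} obtains exponential tail bounds for such estimators, and \citet[Appendix~C.5]{ponde} combine the two-point argument with Hoeffding's inequality in the way we do. In those two works the empirical slope is unbiased. Here it is biased, because the objective contains a nested expectation. \citet{hu} study nested objectives in general, using either a net or a growth condition on the empirical objective. We use neither.

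The quantity $\widehat c_i$ is a ratio estimator, and \eqref{eq:identity} below is a form of the covariance identity of \citet{hartley}. It is also a self-normalized importance sampling estimator, for which bias bounds of order $1/K$ are known \citep[Theorem~2.1]{agapiou}; \citet{verdun} prove related bounds for soft best-of-$n$ sampling. Any such bound can replace \eqref{eq:bias} in Appendix~\ref{app:main}. We use \eqref{eq:bias} because it is immediate and already gives the full theorem.

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

\begin{proof}
Fix $x$. The log-density of $\pi^\star_\lambda(\cdot\mid x)$ with respect to $\piref(\cdot\mid x)$ is the bounded function $(r-\lambda c)/\beta-\log Z_x(\lambda)$. Hence every $q\ll\piref(\cdot\mid x)$ satisfies
\[
\E_q[r-\lambda c]-\beta\,\KL\big(q\,\|\,\piref(\cdot\mid x)\big)
=\beta\log Z_x(\lambda)-\beta\,\KL\big(q\,\|\,\pi^\star_\lambda(\cdot\mid x)\big).
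\]
The last divergence is nonnegative and vanishes at $q=\pi^\star_\lambda(\cdot\mid x)$. Average over $x$ and add $\lambda\tau$.
\end{proof}

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

\begin{proof}
\textbf{Slope and tangent.}
Since $\beta\,\partial_\lambda w_\lambda=-c\,w_\lambda$, we have $\beta\widehat Z_i'=-\widehat c_i\widehat Z_i$, which gives \eqref{eq:slope}. With the probability weights $p_k:=w_\lambda(X_i,Y_{i,k})/(K\widehat Z_i(\lambda))$, Jensen's inequality gives
\[
\frac{\widehat Z_i(\nu)}{\widehat Z_i(\lambda)}
=\sum_{k=1}^K p_k\,e^{-(\nu-\lambda)c(X_i,Y_{i,k})/\beta}
\ge e^{-(\nu-\lambda)\widehat c_i(\lambda)/\beta}.
\]
Apply $\beta\log$, average over $i$, and add $(\nu-\lambda)\tau$ to obtain \eqref{eq:tangent}.

\medskip\noindent\textbf{Bias.}
Write $\widehat c,\widehat Z,Z$ for $\widehat c_1(\lambda),\widehat Z_1(\lambda),Z_{X_1}(\lambda)$. We may differentiate under both expectations in \eqref{eq:g}, because on $I$ the weights lie in $[a,b]$ and have bounded derivative. Given $X_1$, the product $\widehat c\,\widehat Z$ is an average of $K$ copies of $c\,w_\lambda$, so $\E[\widehat c\,\widehat Z\mid X_1]=-\beta Z'$. Therefore $g'(\lambda)=\tau+\beta\,\E[Z'/Z]=\tau-\E[\widehat c\,\widehat Z/Z]$. Comparing with \eqref{eq:slope},
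\begin{equation}\label{eq:identity}
\E\,\widehat g'(\lambda)-g'(\lambda)=\E\big[\widehat c\,\big(\widehat Z/Z-1\big)\big].
\end{equation}
Given $X_1$, the variable $\widehat Z$ is an average of $K$ i.i.d.\ weights in $[a,b]$, each with mean $Z$ and hence with second moment at most $bZ$. Thus
\[
\E\big[(\widehat Z/Z-1)^2\,\big|\,X_1\big]\le\frac{bZ}{KZ^2}\le\frac{b}{aK}.
\]
Since $|\widehat c|\le C$, Cauchy--Schwarz applied to \eqref{eq:identity} gives \eqref{eq:bias}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix a sign $s\in\{+1,-1\}$ and put $\lambda_s:=\lambda^\star+s\eta/\mu$. For \eqref{eq:main}, it suffices to show that each of the two events
\[
A_s:=\big\{s(\widehat\lambda_{N,K}-\lambda_s)>0\big\}
\]
has probability at most $\delta/2$. If $\lambda_s\notin I$, then $A_s$ is empty, so assume $\lambda_s\in I$.

\medskip\noindent\textbf{An overshoot forces the wrong sign.}
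The segment from $\lambda^\star$ to $\lambda_s$ lies in $I$, so minimality of $\lambda^\star$ gives $s\,g'(\lambda^\star)\ge0$. Then $g''\ge\mu$ gives $s\,g'(\lambda_s)\ge\eta$. On the other hand, minimality of $\widehat\lambda_{N,K}$ and \eqref{eq:tangent} give $(\widehat\lambda_{N,K}-\lambda_s)\,\widehat g'(\lambda_s)\le0$. Hence $s\,\widehat g'(\lambda_s)\le0$ on $A_s$.

\medskip\noindent\textbf{The wrong sign is unlikely.}
Let $t:=C\sqrt{2\log(2/\delta)/N}$. By \eqref{eq:bias}, we have $s\,\E\,\widehat g'(\lambda_s)\ge\eta-C\sqrt{b/(aK)}=t$. The point $\lambda_s$ is deterministic, so the variables $U_i:=s\,\widehat c_i(\lambda_s)\in[-C,C]$ are i.i.d. By \eqref{eq:slope} and \eqref{eq:hoeffding},
\[
\Prob(A_s)\le\Prob\big(s\,\E\,\widehat g'(\lambda_s)-s\,\widehat g'(\lambda_s)\ge t\big)
=\Prob\Big(\frac1N\sum_{i=1}^NU_i-\E U_1\ge t\Big)\le\frac\delta2.
\]
This proves \eqref{eq:main}. Finally, $t$ is at most the first term of $\varepsilon_{N,K}(\delta)$, and $C\sqrt{b/(aK)}$ is at most the third because $b\ge a$. So $\eta\le\varepsilon_{N,K}(\delta)$, which gives the last assertion.
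\end{proof}

\end{document}
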